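# HOW TO MAKE A PLANE DIGRAPH STRONGLY CONNECTED BY CONTRACTING FACES

Claude

*Autonomous unpublished manuscript*

A cheapest set of arcs whose contraction makes a digraph strongly connected can be found in polynomial time. If whole faces of a plane digraph are contracted instead, the problem is NP-hard, being dual to the feedback vertex set problem in planar digraphs. We give a randomized polynomial-time approximation scheme for both problems, for unit costs and more generally for costs of bounded ratio. The best factor previously known in polynomial time was 2.4.

## 1. Introduction

This paper shows that a minimum feedback vertex set of an unweighted planar digraph can be approximated to any fixed accuracy in randomized polynomial time. A *feedback vertex set* is a set of vertices meeting every directed cycle.

The arc version is well understood. By planar duality it asks for a cheapest set of arcs whose contraction makes a digraph strongly connected. Lucchesi and Younger [14] proved a min-max theorem for this problem. Frank [8] gave a polynomial algorithm, in which the optimal directed cuts are read off from the level sets of a potential. The vertex version contains planar vertex cover and is therefore NP-hard. We prove the following.

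**Theorem A.** *Fix $\varepsilon>0$ and $\kappa\ge1$. Let $G$ be a planar digraph with vertex costs in $[1,\kappa]\cup\{\infty\}$ which has a feedback vertex set of finite cost. A randomized polynomial-time algorithm finds a feedback vertex set of $G$ whose cost, with probability at least $3/4$, is at most $1+\varepsilon$ times the minimum.*

We work in the dual. Let $D=(V,A)$ be a connected plane digraph and $\mathcal F$ a set of its faces, each regarded as a set of vertices. A set $U\subseteq\mathcal F$ is a *covering* if $D$ becomes strongly connected when the vertices of each face in $U$ are identified.

**Theorem B.** *Fix $0<\varepsilon\le 1$ and $\kappa\ge1$. Suppose the faces in $\mathcal F$ have costs in $[1/\kappa,1]$, and a covering $S$ is given. Let $\tau$ be the minimum cost of a covering. A randomized polynomial-time algorithm finds a covering whose cost, with probability at least $3/4$, is at most $\tau+\varepsilon|S|$.*

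To deduce Theorem A, make $G$ connected by adding bridges, let $D$ be its dual, and divide the costs by $\kappa$. The vertices of finite cost give the faces in $\mathcal F$. Deleting the arcs at a vertex of $G$ contracts the corresponding face of $D$, so feedback vertex sets of finite cost correspond to coverings. The 3-approximation of Goemans and Williamson [9] supplies a covering with $|S|\le3\kappa\tau$.

Berman and Yaroslavtsev [2] lowered the factor of [9] to 2.4, and we know of no better one even for unit costs. Sun [16] obtained a constant factor for bounded genus. The undirected planar problem has an approximation scheme [5]. For planar digraphs, Lokshtanov, Saurabh and Xue [13] recently gave single-exponential exact algorithms. Sheng and Xiao [15] gave a polynomial kernel, also by passing to the dual.

Our method has two parts. If $S$ is *sparse*, meaning that a ball of radius $\rho$ meets only $O(\rho)$ of its faces, there is a potential with many balanced level sets (§3). Either half of these are crossed by neither $S$ nor the optimum, and a random one splits the problem without loss, or dynamic programming along the levels decides a constant fraction of the two coverings (§4). A general $S$ is broken into sparse pieces by contracting dense balls (§5), and the solutions of the pieces are then joined (§6).

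The use of potentials and their level sets comes from [8]. The plan of separating dense from sparse parts is borrowed from Bartal, Gottlieb and Krauthgamer [1]. The dichotomy in §3 is in the spirit of Leighton and Rao [11], and its proof uses directed separator paths as Thorup [17] does.

## 2. Blocks and distances

From now on "face" means a member of $\mathcal F$. A *block* is a non-empty subset of $V$. For a family $U$ of blocks, $D[U]$ is obtained from $D$ by adding a node for each block, joined in both directions to each of its vertices. The word *node* covers both vertices and blocks. Thus $U\subseteq\mathcal F$ is a covering exactly when $D[U]$ is strongly connected. The network $N=D[\mathcal F]$ is planar. Let $n\ge2$ bound its size, and fix a root $o\in V$.

Give length 1 to the arcs of $N$ that enter a face and length 0 to the others. Let $d(u,v)$ be the resulting distance, and put
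$$\delta(u,v)=d(u,v)+d(v,u).$$
Diameters and balls $B(z,\rho)\subseteq V$ refer to $\delta$. For $P\subseteq V$ we write $B(P,\rho)=\bigcup_{z\in P}B(z,\rho)$.

Each block $b$ will have a cost $c(b)\in[0,1]$ and an integer *length* $\ell(b)\ge1$ such that $d(u,v)\le\ell(b)$ for all $u,v\in b$. Faces have length 1.

A family $U$ *serves* a set $Y\subsetneq V$ if, in $D[U]$, every vertex of $Y$ has a path to $V-Y$ and a path from $V-Y$. Equivalently, no sink or source component of $D[U]$ has all its vertices in $Y$. A covering serves every proper subset of $V$. Clearly:

(2.1) If $U$ serves $Y$ and $Z\subseteq Y$, then any family containing the blocks of $U$ that meet $Z$ serves $Z$.

We use two known results.

(2.2) (See [6, 12].) A connected planar graph with a rooted spanning tree has a tree-decomposition in which each bag is a union of at most three tree paths from the root. It can be found in polynomial time. Consequently, for non-negative node weights of total $w$, deleting one suitable bag leaves components of weight at most $w/2$. For any $w'>0$, deleting at most $w/w'$ suitable bags leaves components of weight at most $w'$.

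(2.3) (Feldman and Ruhl [7]; see also [4].) Given a digraph with non-negative node costs and a fixed number of ordered pairs of nodes, a cheapest subgraph containing a path for each pair can be found in polynomial time.

## 3. Balanced potentials

(3.1) **Lemma.** *Let the vertices have non-negative weights of total $\mu>0$, and let $r\ge1$ be an integer. Suppose every set of diameter at most $20r$ has weight at most $\mu/2$. Then one can find in polynomial time vertex sets $X_1,X_2$, each of weight at least $\mu/24$, with $d(X_1,X_2)\ge r$.*

**Proof.** Call a set *large* if its weight is at least $\mu/24$. To *test* a large set $X$, check whether $\{v:d(X,v)\ge r\}$ or $\{v:d(v,X)\ge r\}$ is large. If one is, we are finished. So assume that all tests below fail.

Put $h=d(o,\cdot)$ and let $\alpha$ be least such that $\{h\le\alpha\}$ is large. Testing this set shows that $C=\{v\in V:\alpha\le h(v)<\alpha+r\}$ has weight more than $11\mu/12$.

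Apply (2.2) to a shortest-path tree of $N$ from $o$. We get three paths whose deletion leaves components of weight at most $\mu/2$. There are sets $X_1,X_2$ of weight at least $\mu/4$ such that every path between them meets one of the three. Indeed, if the union of the three paths has weight at least $\mu/4$, take it for both sets; otherwise group the components. Intersect both sets with $C$. Each keeps weight at least $\mu/6$.

Let $P_1,P_2,P_3$ be the subpaths on which $\alpha-r<h<\alpha+2r$. Each has length less than $3r$. A path of length less than $r$ between vertices of $C$ stays in this range of $h$. Hence every such path from $X_1$ to $X_2$ meets some $P_i$.

For $i=1,2,3$ do the following. If $\{u:d(u,P_i)<r\}$ is not large, delete it from $X_1$. Otherwise take the shortest initial segment $P'$ of $P_i$ for which $\{u:d(u,P')<r\}$ is large, and let $z_i$ be its last node. Delete from $X_1$ the set $\{u:d(u,P'-z_i)<r\}$, which is not large. Delete from $X_2$ the set $\{v:d(z_i,v)<4r\}$.

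This last set is not large either. If it were, we could test both it and the large set $\{u:d(u,z_i)<4r\}$. Vertices of total weight more than $11\mu/12$ would then be within $5r$ of $z_i$ in both directions, contrary to the hypothesis.

Both sets still have weight at least $\mu/6-3\mu/24=\mu/24$. A path of length less than $r$ from $X_1$ to a vertex $v\in X_2$ would meet some $P_i$ at or after $z_i$. This gives $d(z_i,v)<4r$, which is impossible. ∎

The *potential* $p=d(X_1,\cdot)$ has the following properties.

(3.2) We have $p(v)\le p(u)$ for every $uv\in A$. On a block $b$, the values of $p$ differ by at most $\ell(b)$. Each of the *thresholds* $t=0,\dots,r-1$ satisfies $p\le t$ on $X_1$ and $p>t$ on $X_2$.

## 4. Improving a sparse covering

A set of faces is *$\sigma$-sparse* if, for every $\rho\ge1$, each vertex set of diameter at most $\rho$ meets at most $\sigma\rho$ of them.

(4.1) **Proposition.** *Fix $\sigma\ge1$ and $0<\eta<1$. Suppose we are given $Y\subsetneq V$, a family $\mathcal B$ of at most $2n$ blocks meeting $Y$, a subfamily $S$ serving $Y$, and a $\sigma$-sparse set of faces $S_0\subseteq S$. A randomized polynomial-time algorithm finds $U\subseteq\mathcal B$ serving $Y$. For each $O\subseteq\mathcal B$ serving $Y$, with probability at least $1-|S_0|n^{-3}$,*
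$$c(U)\le c(O)+c(S-S_0)+3\eta\,\ell(S\cup O).$$

The proof occupies this section. Put $\gamma=\eta/(320\sigma)$ and $j=\lceil1/\gamma\rceil$. Choose $g$ with $(1-\gamma)^g\le\eta$, and put
$$M=(2jg+40\sigma)/\eta,\qquad w_0=0,\qquad w_{h+1}=20j(w_h+1).$$

A *task* $(Z,E,K)$ consists of a set $Z\subseteq Y$, a family $E$ of blocks meeting $Z$, and a family $K$, disjoint from $E$, of blocks already paid for. We require:

(4.2) Every block in $K\cup(S-E)$ has a vertex outside $Z$.

A *demand* is an ordered pair of nodes of $Z\cup E$. A *solution* for a list of demands is a family $U\subseteq E\cup S$ such that $U\cup K$ serves $Z$ and $D[U]$ contains a path for each demand.

A call of the algorithm has a task, a *level* $h\le g$ and a *budget* $\beta$. For every list of at most $w_h$ demands it returns the cheapest candidate, if any, produced by rules (a)–(d) below. The first call has task $(Y,\mathcal B,\emptyset)$, level 0 and budget $\lceil100\ln n\rceil$.

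**(a) Enumeration.** Try all subfamilies of $E$ with at most $M$ members.

**(b) Fallback.** Take all blocks of $S$ meeting $Z$. Add a cheapest family satisfying the demands inside $Z\cup E$, found by (2.3).

The other rules apply when $h<g$ and $\mu=|S_0\cap E|\ge40\sigma$. For each $f\in S_0\cap E$ place a unit weight on a vertex of $f\cap Z$. By sparsity, (3.1) applies with $r=\lfloor\mu/(40\sigma)\rfloor$ and gives a potential $p$.

A block of $E$ *crosses* a threshold $t$ if it has vertices $u,v\in Z$ with $p(u)\le t<p(v)$. Thresholds $t_1<\dots<t_{q-1}$, together with $t_0=-\infty$ and $t_q=\infty$, define *slabs*
$$Z_i=\{v\in Z:t_{i-1}<p(v)\le t_i\},\qquad E_i=\{b\in E:b\cap Z\subseteq Z_i\}.$$

**(c) Random split** (if $\beta>0$). Take the candidates of a new call on the same task with level $h$ and budget $\beta-1$. Also choose one threshold uniformly at random. If no block of $S\cap E$ crosses it, call $(Z_1,E_1,K)$ and $(Z_2,E_2,K)$ with level $h$ and budget $\beta-1$. A demand within one slab is passed to that slab. A demand $(u,v)$ from the upper slab to the lower one is replaced by $(u,x)$ and $(y,v)$, for an arc $xy\in A$ from $Z_2$ to $Z_1$. Try all choices of these arcs, and take the union of the two solutions. Lists with any other kind of demand get no candidate from the split.

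**(d) Chain.** This rule uses many thresholds and allows a few blocks to cross each. It needs some bookkeeping.

The *home* of a vertex is the index of its slab. The home of a block of $E$ is the least index of a slab it meets. Let $X^+$ be the set of nodes of $Z\cup E$ from which a vertex outside $Z$ is reached by one arc of $D[E]$, or through one block of $K$. Define $X^-$ with directions reversed, and put
$$\Gamma^+(t)=X^+\cup\{v\in Z:p(v)\le t\},\qquad \Gamma^-(t)=X^-\cup\{v\in Z:p(v)>t\}.$$

A *label* $(x,\Gamma,\nu)$ consists of a node $x\in Z\cup E$, a *target* $\Gamma$, and a *rank* $\nu\in\{0,\dots,3n\}$. The target is a single node or one of the sets $\Gamma^\pm(t)$. A *forward* label asserts that $x$ reaches $\Gamma$, and a *backward* label that $x$ is reached from $\Gamma$.

A *plan* consists of thresholds as above, sets $Q_i$ of *portals* with $Q_0=Q_q=\emptyset$, and lists $L_1,\dots,L_q$ of at most $w_{h+1}$ labels each. It must satisfy the following conditions.

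(4.3)

(i) $Q_i$ consists of at most $j$ blocks of $E$ crossing $t_i$, and includes all such blocks of $S$. Each portal is marked *paid* or *unpaid*. A member of $Q_i$ which crosses $t_{i\pm1}$ belongs to $Q_{i\pm1}$ with the same mark.

(ii) For each $b\in Q_i$, the list $L_i$ has a forward label at a vertex of $b$ with target contained in $\Gamma^+(t_{i-1})$, and a backward label at a vertex of $b$ with target contained in $\Gamma^-(t_{i+1})$. For each given demand $(u,v)$ where $u$ has home $i$, it has a forward label at $u$ with target $\{v\}$.

(iii) A label of $L_i$ whose node has home less than $i$ (greater than $i$) also belongs to $L_{i-1}$ (to $L_{i+1}$).

(iv) For each forward label $(x,\Gamma,\nu)\in L_i$ where $x$ has home $i$, a node $x'$ is specified. Either $x=x'$ is a paid member of $Q_i$, or $x,x'\in Z_i\cup E_i$ and $(x,x')$ becomes a demand of slab $i$. Moreover, one of the following holds:

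- $x'\in\Gamma$;
- $D[E]$ has an arc from $x'$ to a vertex in $\Gamma$;
- $D[E]$ has an arc $x'y$, and $L_i$ has a forward label $(y,\Gamma',\nu')$ with $\Gamma'\subseteq\Gamma$ and $\nu'<\nu$.

The same applies to backward labels with directions reversed.

Let $K_i$ be $K$ together with the paid members of $Q_{i-1}\cup Q_i$. Call $(Z_i,E_i,K_i)$ with level $h+1$ and budget $\beta$. The candidate of the plan is the union of the paid portals and the solutions for the slab demands. Its *value* is the cost of the paid portals plus the sum of the costs of these solutions.

Each condition involves only consecutive slabs, and the data of one slab have polynomially many possibilities. Charge each paid portal at its home. A plan of minimum value is then a shortest path in an acyclic graph of polynomial size. Rule (d) returns its candidate.

A crossing block has a vertex outside every slab, so all new tasks satisfy (4.2).

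(4.4) **Claim.** *Every candidate is a solution.*

**Proof.** Rule (a) checks this directly, and (b) follows from (2.1). Consider a candidate $U$ of rule (d). By (iii), (iv) and induction on rank, every label is true in $D[U]$. In particular the demands are met.

Suppose a sink component of $D[U\cup K]$ has vertex set $X\subseteq Z$. Every block of $U\cup K$ meeting $X$ lies inside $X$, so by (4.2) it belongs to $E$. Let $Z_i$ be the lowest slab meeting $X$. Since $Z_i$ is served, $X$ also meets a higher slab.

Arcs of $A$ never increase $p$, so some block $b\in U$ inside $X$ crosses $t_i$. This block is in $S$ or is a paid portal, and hence $b\in Q_i$. By (ii), a vertex of $b$ reaches $V-Z$ or a lower slab. This contradicts the choice of $X$ and $i$.

Source components are excluded in the same way, using the highest slab and backward labels. For rule (c) the argument applies with no crossing blocks. ∎

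Now fix $O$. A task with demands is *consistent* if $(O\cap E)\cup K$ serves $Z$ and each demand has a path within $Z\cup(O\cap E)$. The first task is consistent. Call the blocks of $(S\cup O)\cap E$ *relevant*.

(4.5) **Claim.** *Suppose a task with at most $w_h$ demands is consistent, and each of $t_1,\dots,t_{q-1}$ is crossed by at most $j$ relevant blocks. Then there is a plan whose portals are these blocks, whose paid portals are those in $O$, and whose slab tasks and demands are consistent.*

**Proof.** By (2.1), $(O\cap E_i)\cup K_i$ serves $Z_i$. It remains to construct the labels.

Every node of $Z\cup(O\cap E)$ reaches $X^+$ within this set. Fix an in-forest directed towards $X^+$, and let the rank of a node be its depth. For each portal $b$, with home $i(b)$, choose a vertex $v_b\in b\cap Z_{i(b)}$. Its *trace* follows the forest from $v_b$ until it first meets the target $\Gamma^+(t_{i(b)-1})$.

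An arc of a trace is a *break* if it lies within no $Z_i\cup E_i$, unless it is the last arc of that trace and ends at a vertex. Put a forward label on every $v_b$ and on the head of every break. Give it the smallest target of a trace through that node. Follow this trace until it ends or is about to leave its slab; at a portal, stop at once. This gives the node $x'$ required in (iv). Enter each label in all lists from its home to the indices where (ii) or (iv) needs it.

We count the labels in $L_i$. Those caused by a portal $b$ sit at $v_b$, at $b$, or at the successor of $b$ in the forest. They are needed in $L_i$ only if $b\in Q_{i-1}\cup Q_i$. This accounts for at most $6j$ labels.

The others sit at heads of breaks in $A$ that descend across $t_{i-1}$ or $t_i$. Suppose a break on the trace of $b$ descends across $t_i$. Its head is outside the target, so $i(b)\le i$. The trace has therefore climbed across $t_i$ through a member of $Q_i$. In the forest, the first descent after a given member is unique. So each threshold has at most $j$ such breaks, and $L_i$ receives at most $8j$ labels in all.

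Backward labels are constructed symmetrically, starting in the highest slab of each portal. They add at most $8j$ labels to each list.

Finally, for each demand take a simple path within $Z\cup(O\cap E)$ and label it like a single trace, with ranks decreasing along it. It descends across a threshold at most $j+1$ times, so it adds at most $6j+3$ labels to each list. The total is at most $w_{h+1}$. Each slab demand is satisfied by a subpath within $Z_i\cup(O\cap E_i)$. ∎

**Proof of (4.1).** We select a tree of consistent calls. At such a call let $\Phi$ be the total length of the relevant blocks, and let $\Phi_0=\ell(S\cup O)$. Use the first case that applies.

*Case 1.* $\Phi\le M$. Stop. Rule (a) costs at most $c(O\cap E)$.

*Case 2.* $\mu\le\eta\Phi$ or $h=g$. Stop. A block of $S-E$ meeting $Z$ was a portal at the boundary of an ancestor slab, so there are at most $2jg\le\eta\Phi$ such blocks. Thus rule (b) costs at most
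$$c(O\cap E)+c((S-S_0)\cap E)+\mu+\eta\Phi.$$

In the remaining cases $\mu>40\sigma$ and $r\ge4\gamma\Phi$.

*Case 3.* At least $r/2$ thresholds are crossed by no relevant block. Use rule (c). With probability at least $1/2$ one of these thresholds is drawn. No demand path can then climb across it, so we obtain two consistent calls. By (3.2), each keeps at most $23\mu/24$ faces of $S_0$. After an unsuccessful draw, pass to the repeated call.

*Case 4.* Otherwise, note that at most $\Phi/j\le r/4$ thresholds are crossed by more than $j$ relevant blocks. So at least $r/4$ thresholds are crossed by between 1 and $j$ of them. Apply (4.5) to these thresholds. By (3.2) the portals have total length at least $r/4\ge\gamma\Phi$. The values of $\Phi$ in the slabs therefore sum to at most $(1-\gamma)\Phi$.

Suppose Case 3 never occurs with budget 0. The families $E$ at the leaves are disjoint and contain no portal. The leaves of level $g$ have total $\Phi$ at most $(1-\gamma)^g\Phi_0\le\eta\Phi_0$, and always $\mu\le\Phi$. Summing over the leaves and paid portals gives the asserted cost.

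To bound the probability of failure, fix $f\in S_0$ and follow the selected calls with $f\in E$. At most $24\ln n$ draws along them can succeed. Each draw succeeds with conditional probability at least $1/2$. By Hoeffding's inequality [10], the budget runs out along these calls with probability at most $n^{-3}$. Every call in Case 3 contains some $f\in S_0$, so a union bound finishes the estimate.

A branch of the full recursion has $O(\log n)$ steps of type (c), with three choices each, and at most $g$ steps of type (d), with $n^{O(j)}$ choices each. Hence there are polynomially many calls. ∎

## 5. Reduction to sparse coverings

We return to the covering $S$ of Theorem B. Let $k$ be a power of 8 with $k\ge4000\kappa/\varepsilon$, and put $R=160k^4$. Choose a vertex in each face of $S$, called its *site*.

We shall create new blocks, called *hubs*, and let some blocks *die*. Initially every face is *live*. Let $\mu(X)$ denote the current number of live faces of $S$ with site in $X$.

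We process increasing *scales* $\theta$, beginning with $k^3$ and continuing while $R\theta\le|S|$. At scale $\theta$ put
$$e=\theta/k^2,\qquad s=\theta/k,\qquad r=k\theta.$$
A ball $B(z,\theta)$ is *dense* if $\mu(B(z,\theta))\ge R\theta$. Choose a maximal set $P$ of centres of dense balls with pairwise $\delta>2\theta$, and put $m=\mu(B(P,3\theta))$. Every dense ball lies in $B(P,3\theta)$, and $\theta|P|\le m/R$.

Write $\mathrm{Out}(v)=\{u\in V:d(v,u)\le e\}$. Call $v$ a *trap* if $\mathrm{Out}(v)\subseteq B(P,r)-o$. Let $\pi^+$ be the maximum value of a fractional packing of the sets $\mathrm{Out}(v)$, over all traps $v$, with capacity 1 at each vertex. This is a linear program. Define $\pi^-$ with directions reversed.

The scale is *active* if $P\ne\emptyset$ and

(5.1) (a) $\mu(B(P,8\theta))\le10m$;  (b) $(\pi^++\pi^-)\theta\le m/k$.

After an inactive scale, go to $8\theta$. At an active scale, take the following steps and then go to $k^3\theta$.

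Consider the radii $a=4\theta+4is$ for $0\le i<k/4$. The sets $B(P,a+2s)-B(P,a-2s)$ are disjoint, so by (a) one of them has $\mu\le40m/k$. Fix its radius $a$ and define
$$W=B(P,a+s)-B(P,a-s),\qquad Y=B(P,a-e)-P.$$
Buy all live faces of $S$ meeting the *shell* $W$; there are at most $40m/k$. All live blocks meeting $B(P,a-e)$ now die. For each $z\in P$ create a live hub $B(z,a)$ with centre $z$, cost 0 and length $10\theta$.

Faces and earlier hubs have diameter at most $e$. Each dying block is therefore contained in a new hub, and by induction:

(5.2) At every moment, the live faces of any covering, together with the live hubs, serve every proper subset of $V$.

At an active scale at least $m$ faces of $S$ die. Hence
$$\sum_{\text{active}}m\le|S|,\qquad \sum_{\text{active}}\theta|P|\le|S|/R. \tag{5.3}$$
We need a comparable bound for the inactive scales.

(5.4) **Lemma.** *Summed over all processed scales,*
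$$\sum\pi^+\theta\le2k^3|S|+20k^3\sum\theta|P|.$$
*The same holds for $\pi^-$.*

**Proof.** Let $\omega(\rho)$ be the least size of a set $F$ of faces such that every vertex $v$ has $d(v,u)\le\rho$ for some vertex $u$ reaching $o$ in $D[F]$. The function $\omega$ is non-increasing, and $\omega(0)\le|S|$. We show that at each scale
$$\omega(7r)\le\omega(e/2)-\pi^+e/2+10r|P|. \tag{5.5}$$
No point lies in more than $k$ of the intervals $[e/2,7r]$, so summing (5.5) proves the lemma.

Let $F$ attain $\omega(e/2)$, and let $F_0$ consist of its faces contained in $B(P,r)$. For a trap $v$, some path to $o$ in $D[F]$ starts within distance $e/2$ from $v$. Since $d(v,o)>e$, this path has at least $e/2$ faces, and the first $e/2$ of them lie in $\mathrm{Out}(v)$. Thus $|F_0|\ge\pi^+e/2$.

Replace $F_0$ by the balls $B(z,2r)$, $z\in P$, regarded as blocks of length $4r$. This destroys no reachability between vertices. Take an in-arborescence to $o$ on all nodes reaching $o$. The *height* of a node is the greatest total length of the blocks on a tree path ending at it, itself included. Let $T$ be the subtree formed by $o$ and the nodes of height greater than $2r$.

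Every leaf of $T$ other than $o$ is a face or a ball. Suppose $\lambda$ leaves are faces, and $\varphi$ faces of $F-F_0$ are outside $T$. Each of these $\lambda$ leaves is preceded by a path outside $T$ whose blocks have length at least $2r$. These paths are disjoint, so
$$2r\lambda\le\varphi+4r|P|.$$

Keep the faces in $T$. For each ball in $T$, add shortest paths in $N$ from its predecessors in $T$ to its centre, and from its centre to its successor. Since $T$ has at most $|P|+\lambda$ leaves other than $o$, there are at most $3|P|+\lambda$ such paths. Each has at most $2r$ faces. The resulting set $F'$ satisfies
$$|F'|\le|F|-|F_0|-\varphi+6r|P|+2r\lambda\le|F|-|F_0|+10r|P|.$$
All vertices of $T$ reach $o$ in $D[F']$. From any vertex of the arborescence, a vertex of $T$ is within distance $6r$. This proves (5.5). ∎

(5.6) **Lemma.** *The sum $\Sigma$ of $m$ over all processed scales is at most $20k^4|S|$.*

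**Proof.** Suppose (5.1)(a) fails. The balls $B(z,8\theta)$, $z\in P$, which are not dense at scale $8\theta$ contribute at most $8R\theta|P|\le8m$ to $\mu(B(P,8\theta))$. The dense ones therefore contribute more than $2m$. So the next scale is processed, and its value of $m$ is more than twice as large. All such scales contribute at most $\Sigma/2$.

By (5.4), the scales where (b) fails contribute at most $4k^4|S|+40k^4\Sigma/R$, which equals $4k^4|S|+\Sigma/4$. The active scales contribute at most $|S|$. The bound follows. ∎

Put $T=20k^5$ and $\Lambda=k^{3T}$. A face of $S$ is *exceptional* if it is counted in $m$ at $T$ or more scales. By (5.6), at most $|S|/k$ faces are exceptional.

Next we cut each set $Y$ into small parts.

(5.7) **Lemma.** *Suppose $m^*$ faces of $S$ die at an active scale $\theta$. One can find a set $C$ of at most $20\theta|P|+30m^*/k$ faces and disjoint* parts *$Y_1,Y_2,\dots\subseteq Y$ such that:*

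(a) *no dying block meets two parts;*

(b) *each part meets at most $k\theta$ dying faces of $S$;*

(c) *if each $Y_i$ is served by a family $U_i$ of dying blocks, then $C$, the $U_i$ and the dying hubs together serve $Y$.*

**Proof.** Let $N'$ be the subgraph of $N$ induced by $B(P,a-e)$ and all faces meeting it. The vertices on a shortest closed walk through the centre of a ball and another of its vertices lie in that ball. So every node of $N'$ has paths in $N'$ from $P$ and to $P$, each with at most $5\theta$ faces.

Take a shortest-path forest of $N'$ from $P$. The *tour* of a node is its forest path followed by a shortest path to $P$. Extend the forest, by fewer than $|P|$ edges, to a spanning tree in each weak component, rooted in $P$. A root path to a node $x$ is contained in the forest paths of $x$ and of the ends of the added edges.

Give weight 1 to each dying face of $S$. By (2.2), at most $m^*/(k\theta)$ bags leave components of weight at most $k\theta$. These bags are covered by at most $2|P|+3m^*/(k\theta)$ tours. Let $C$ consist of the faces on these tours.

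Remove from $Y$ every vertex having paths both to and from $V-Y$ when $C$ and the dying hubs are present. Call the remainder $Y'$. The parts are its intersections with the components left by the bags.

No vertex of $Y'$, and no face meeting $Y'$, lies on a chosen tour. This gives (b), and shows that no arc or face joins two parts. A dying hub meeting $Y'$ is contained in $Y'$. Its vertices are joined to its centre by walks whose vertices stay in the hub, so it lies in one part. This proves (a).

In (c), a sink or source component with all its vertices in $Y$ would have them in $Y'$, and hence in one part. But that part is served. ∎

After the last scale, declare $V-o$ to be one more part. The blocks *assigned* to it are the live blocks meeting it. The blocks assigned to any other part are those that meet it and die at its scale. No block is assigned twice.

(5.8) **Claim.** *The non-exceptional faces of $S$ assigned to a part are $5R\Lambda$-sparse.*

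**Proof.** Suppose more than $5R\Lambda\rho$ of them meet a set of diameter at most $\rho$, where $\rho\ge1$. Their sites have diameter at most $\rho'=5\rho$. Since $R\Lambda\rho'<|S|$ and consecutive scales have ratio at most $k^3$, at least $T$ processed scales lie in $[\rho',\Lambda\rho']$.

The faces are live at all these scales. This is clear for the last part. For a part of scale $\theta$, (5.7)(b) gives $R\Lambda\rho'<k\theta$, so $\Lambda\rho'<\theta$. At each of these scales their sites lie in a dense ball. Hence they are exceptional, a contradiction. ∎

Apply (4.1) to every part and its assigned blocks, with $\sigma=5R\Lambda$ and $\eta=1/k$. The given serving family consists of the assigned faces of $S$ and the assigned hubs, and its sparse subset is the one in (5.8). It serves the part by (5.2) and (2.1). So does the corresponding family for an optimal covering $O$, which we use for comparison.

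Let $U_0$ consist of the faces in these solutions, the sets $C$, and the faces bought for the shells. Number the active scales $\theta_1<\dots<\theta_q$. Let $\mathcal H_i$ be the set of hubs created at the first $i$ of them. We have proved:

(5.9) $U_0\cup\mathcal H_q$ serves $V-o$. For each $i$, the family $U_0\cup\mathcal H_{i-1}$ serves each of the two sets $Y$ and $W$ of scale $\theta_i$.

The hubs have total length at most $10|S|/R$, and $|O|\le\kappa|S|$. Add the bounds for the parts, exceptional faces, sets $C$ and shells. With probability at least $1-n^{-2}$,
$$c(U_0)\le\tau+78\kappa|S|/k. \tag{5.10}$$

## 6. Removing the hubs

(6.1) **Lemma.** *In polynomial time one can add at most $(24|U_0|+6|S|)/k$ faces to $U_0$ so that every vertex reaches $o$ without using hubs.*

**Proof.** Let $U$ be the current set of faces, initially $U_0$. A vertex or face is *done* if it reaches $o$ in $D[U]$. A hub is done if its centre is. Let $\Psi$ be the total length of the blocks of $U_0\cup\mathcal H_q$ which are not done. Every face we add will be done at once.

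To *realize* a path ending at a done vertex, replace each passage through a hub by shortest paths in $N$ to and from its centre, and add their faces. A passage through a hub $b$ needs at most $\ell(b)$ faces. Afterwards every node of the path is done.

To *link* a vertex which reaches $o$ in $D[U\cup\mathcal H_i]$, follow a simple path to $o$. If it meets a done hub, stop at the first one and add a path to its centre, using at most $5\theta_i$ faces. Then realize the portion traversed. Here $\theta_0=0$.

Each hub will be passed at most three times, all within the step in which it becomes done. We count these passages separately at the end.

For $i=q,\dots,1$, suppose every vertex reaches $o$ in $D[U\cup\mathcal H_i]$. This holds for $i=q$ by (5.9). We make it true for $H=D[U\cup\mathcal H_{i-1}]$. All parameters below refer to $\theta=\theta_i$.

First link all centres in $P$, using at most $5\theta|P|$ faces apart from passages. Call a sink component of $H$ *bad* if it does not contain $o$. Since added faces are done, bad components can later disappear but cannot change.

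Let $X$ be bad. It meets a hub of scale $\theta$, so we can choose a representative $v_X\in X\cap B(P,a)$. It contains no vertex of $P$. By (5.9), it therefore has a vertex outside $B(P,a-e)$, and also a vertex outside $W$. The latter is inside $B(P,a-s)$ or outside $B(P,a+s)$. In either case two vertices of $X$ have $\delta\ge s-e$. So some $x,y\in X$ have $d(x,y)\ge s/4$.

Once $v_X$ is done, we can *use up* $X$ by realizing simple paths in $X$ from $y$ to $v_X$ and from $x$ to $y$. After this, blocks of $X$ of total length at least $s/4$ are done.

While a bad component exists, perform one of the following steps.

*Case 1.* For some bad $X$, a vertex $y\in\mathrm{Out}(v_X)$ reaches $o$ in $H$. Link $y$ in $H$, add a shortest path from $v_X$ to $y$, and use up $X$. This takes at most $5\theta_{i-1}+e\le2e$ faces, while $\Psi$ falls by at least $s/4$. The ratio is at most $8/k$.

*Case 2.* Otherwise, form $H^+$ from the nodes of $H$ not reaching $o$, by adding a *jump* from $v_X$ to every vertex of $\mathrm{Out}(v_X)$, for every bad $X$. Choose a bad $X$ inside a sink component of $H^+$. Add a path with at most $5\theta$ faces from $v_X$ to $P$. If $v_X$ is a trap, the step ends.

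If it is not, some $y\in\mathrm{Out}(v_X)$ lies outside $B(P,r)$. Then
$$d(y,v_X)>r-5\theta-e\ge r/2.$$
Take a simple path in $H^+$ from $y$ to $v_X$, and suppose it has $J$ jumps. Replace each jump by a shortest path in $N$, realize the path, and use up the $J$ components from which it jumps. The step takes at most $5\theta+Je$ faces. The fall in $\Psi$ is at least
$$\max(r/2-Je,\ Js/4)\ \ge\ \max(r/4,\ Js/4).$$
The ratio is at most $24/k$.

It remains to count the steps with traps. When $v_X$ is chosen in Case 2, no vertex of $\mathrm{Out}(v_X)$ reaches $o$ in $H$. We claim that all of them do at the next occurrence of Case 2. Each had a path to $v_X$ in $H^+$. If some node of that path still fails to reach $o$, the last such node starts a jump. It represents a component that is still bad, so Case 1 applies. This proves the claim.

The sets $\mathrm{Out}(v_X)$ chosen in Case 2 are therefore disjoint. At most $\pi^+$ of them belong to traps, and by (5.1)(b) these steps take at most $5m/k$ faces.

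Let $L\le10|S|/R$ be the total length of the hubs. By (5.3), the number of faces added over all scales is at most
$$\frac{5|S|}{R}+3L+\frac{5|S|}{k}+\frac{24}{k}(|U_0|+L)\le\frac{24|U_0|+6|S|}{k}.\qquad∎$$

Apply (6.1) to $U_0$, and apply it to $U_0$ again with all directions reversed. The union of the results is a covering. When (5.10) holds, $|U_0|\le\kappa c(U_0)\le79\kappa|S|$, so this covering costs at most
$$\tau+4000\kappa|S|/k\le\tau+\varepsilon|S|.$$

## 7. Complexity

There are $O(\log n)$ scales. Each requires distance computations, two linear programs and at most one application of (5.7). There are at most $|S|$ hubs and $O(n\log n)$ parts. The constants $\sigma$ and $\eta$ depend only on $\varepsilon$ and $\kappa$, so each application of (4.1) takes polynomial time. Every step in §6 removes a bad component.

The total running time is thus $n^{f(\kappa/\varepsilon)}$ for a computable function $f$, which we have not tried to keep small. The failure probability is at most $n^{-2}\le1/4$. This completes the proofs of Theorems B and A. ∎

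## 8. Formal description of the algorithm

**Step 0.** (Start) Form the dual digraph and find a covering $S$ within a constant factor of the optimum.

**Step 1.** (Dense balls) Put $\theta=k^3$. While $R\theta\le|S|$:

1.1 Compute $P$, $m$, $\pi^+$ and $\pi^-$.

1.2 If the scale is inactive, multiply $\theta$ by 8.

1.3 Otherwise buy the live faces of $S$ meeting the shell, form the set $C$ and the parts of (5.7), replace the dying blocks by hubs, and multiply $\theta$ by $k^3$.

**Step 2.** (Sparse parts) Apply (4.1) to every part, including $V-o$, and form $U_0$.

**Step 3.** (Removal of hubs) Apply (6.1) in both directions and output the union.

**Remark.** Theorems A and B do not cover arbitrary costs. The bounded ratio lets us measure all errors by counting faces. It is used in the fallback rule, where a bounded number of extra faces must be negligible. It is also used in §5, where every face must be short compared with the scale. We leave open both the removal of this restriction and the derandomization of rule (c).

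## References

[1] Y. Bartal, L.-A. Gottlieb and R. Krauthgamer, The traveling salesman problem: low-dimensionality implies a polynomial time approximation scheme, *SIAM J. Comput.* **45** (2016) 1563–1581.

[2] P. Berman and G. Yaroslavtsev, Primal-dual approximation algorithms for node-weighted network design in planar graphs, *Proc. APPROX* (2012) 50–60.

[3] T. Bai, Y. Cao and M. Xiao, Feedback set problems on bounded-degree (planar) graphs, arXiv:2605.11407.

[4] R. Chitnis, A. E. Feldmann, M. Hajiaghayi and D. Marx, Tight bounds for planar strongly connected Steiner subgraph with fixed number of terminals (and extensions), arXiv:1911.13161.

[5] V. Cohen-Addad, É. Colin de Verdière, P. N. Klein, C. Mathieu and D. Meierfrankenfeld, Approximating connectivity domination in weighted bounded-genus graphs, *Proc. STOC* (2016) 584–597.

[6] D. Eppstein, Subgraph isomorphism in planar graphs and related problems, *J. Graph Algorithms Appl.* **3**(3) (1999) 1–27.

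[7] J. Feldman and M. Ruhl, The directed Steiner network problem is tractable for a constant number of terminals, *SIAM J. Comput.* **36** (2006) 543–561.

[8] A. Frank, How to make a digraph strongly connected, *Combinatorica* **1** (1981) 145–153.

[9] M. X. Goemans and D. P. Williamson, Primal-dual approximation algorithms for feedback problems in planar graphs, *Combinatorica* **18** (1998) 37–59.

[10] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58** (1963) 13–30.

[11] T. Leighton and S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, *J. ACM* **46** (1999) 787–832.

[12] R. J. Lipton and R. E. Tarjan, A separator theorem for planar graphs, *SIAM J. Appl. Math.* **36** (1979) 177–189.

[13] D. Lokshtanov, S. Saurabh and J. Xue, Single-exponential algorithms for directed feedback vertex set on planar digraphs, arXiv:2609.32728. (Their reduction to the arc problem builds on [3].)

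[14] C. L. Lucchesi and D. H. Younger, A minimax theorem for directed graphs, *J. London Math. Soc.* (2) **17** (1978) 369–374.

[15] Z. Sheng and M. Xiao, A polynomial kernel for planar directed feedback vertex set, arXiv:2609.23669.

[16] H. Sun, A constant factor approximation for directed feedback vertex set in graphs of bounded genus, arXiv:2311.01026.

[17] M. Thorup, Compact oracles for reachability and approximate distances in planar digraphs, *J. ACM* **51** (2004) 993–1024.
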